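\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cL}{{\mathcal L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Span}{Span}

\title[Global universality in the Lipschitz norm]{A global universality of two-layer ReLU networks in the Lipschitz norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hatano, Ikeda, Ishikawa and Sawano identified the closure of the two-layer ReLU networks on the real line in the norm $\sup_x|f(x)|/(1+|x|)$. We identify the closure on $\R^d$, for every $d$, in the stronger Lipschitz norm. More generally, we treat ${\rm ReLU}^k$ networks under uniform convergence of the $k$-th derivatives on the whole space. The closure is described by blow-ups at points and along lines. The same blow-ups give the distance to the networks, up to a constant depending only on $d$ and $k$. We also solve the corresponding local problem on every open set.
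\end{abstract}

\maketitle

\section{Introduction}

A two-layer neural network is a finite linear combination of neurons, each of which is an affine function followed by a fixed activation function. We consider the activation ${\rm ReLU}(t)=\max(t,0)$ and its powers. Fix integers $d\ge1$ and $k\ge0$, and set
\[
\cX_k:=\Span\{x\mapsto{\rm ReLU}^k(a\cdot x+b)\,:\,a\in\R^d\setminus\{0\},\ b\in\R\}.
\]
Here ${\rm ReLU}^0$ is the Heaviside function, and functions that agree almost everywhere are identified. The principal case is $k=1$.

The classical universality theorems \cite{Cybenko89,Funahashi89} concern compact sets. For $d=k=1$, Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS21} proved a global one: the closure of $\cX_1$ in the norm $\sup_x|f(x)|/(1+|x|)$ consists of the continuous $f$ for which $f(x)/(1+|x|)$ has finite limits at $\pm\infty$. They treated higher powers in \cite{HIIS24}. Their norm gives no control of the slope of the error.

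We strengthen their theorem by passing to all dimensions and to the norm
\[
\|f\|_{\cL_k}:=\sum_{0\le j<k}|D^jf(0)|+\|D^kf\|_{L^\infty(\R^d)}
\]
on $\cL_k:=\{f\in W^{k,\infty}_{\rm loc}(\R^d):D^kf\in L^\infty\}$. The derivative $D^jf$ is a symmetric tensor, measured in the Euclidean norm. For $k=1$ this is the Lipschitz norm. No higher derivative can be included, since the derivative of order $k+1$ of a neuron is a singular measure. For $k\ge1$, Taylor's formula gives
\begin{equation}\label{eq:norms}
\|f\|_{\cY_k}:=\sup_{x\in\R^d}\frac{|f(x)|}{(1+|x|)^k}\le\|f\|_{\cL_k}.
\end{equation}

To treat finite points and points at infinity together, put $n:=d+1$, write $z=(x,s)\in\R^d\times\R=\R^n$, and define
\[
Af(x,s):=\sgn(s)\,(D^kf)(x/s)\qquad(f\in\cL_k).
\]
A \emph{step function} on $\R^n$ is a tensor-valued function of the form
\begin{equation}\label{eq:step}
G(z)=\Phi\bigl(\sgn(\alpha_1\cdot z),\dots,\sgn(\alpha_N\cdot z)\bigr),\qquad\alpha_i\in\R^n\setminus\{0\}.
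\end{equation}
An $L^\infty$-limit of step functions is called \emph{regulated}. Thus $Af$ is regulated exactly when $D^kf$ is an $L^\infty$-limit of functions that are constant on the cells of finite arrangements of affine hyperplanes. For regulated $G$ and $v\ne0$, the \emph{blow-up}
\[
G_v(z):=\lim_{\varepsilon\downarrow0}G(v+\varepsilon z)=\lim_{t\to\infty}G(z+tv)
\]
exists in $L^1_{\rm loc}$ and is regulated (Lemma \ref{lem:blow}). A \emph{frame} is a nonempty linearly independent tuple $E=(v_1,\dots,v_j)$, and we put $G_E:=(\cdots(G_{v_1})\cdots)_{v_j}$. Let $\osc G$ be the diameter of the essential range of $G$. If $Af$ is regulated, we set
\begin{equation}\label{eq:Delta}
\Delta(f):=\sup\osc\bigl((Af)_E-(Af)_{E'}\bigr),
\end{equation}
where $E$ and $E'$ range over frames of \emph{length one or two with the same span}. Finally, let
\[
\cZ_k:=\{f\in\cL_k\,:\,Af\text{ is regulated and }\Delta(f)=0\}.
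\]

\begin{theorem}\label{thm:main}
For all $d\ge1$ and $k\ge0$, the closure of $\cX_k$ in $\cL_k$ is $\cZ_k$. Moreover, there is a constant $C=C(d,k)$ such that
\begin{equation}\label{eq:dist}
\frac14\Delta(f)\le\inf_{u\in\cX_k}\|f-u\|_{\cL_k}\le C\Delta(f)
\end{equation}
for every $f\in\cL_k$ for which $Af$ is regulated.
\end{theorem}

Here is the meaning of $\Delta(f)=0$ for $k=1$. Let
\[
f_p(y):=\lim_{\varepsilon\downarrow0}\frac{f(p+\varepsilon y)-f(p)}{\varepsilon}
\]
be the tangent cone of $f$ at $p\in\R^d$, so that $(Af)_{(p,1)}(x,s)=Df_p(x-sp)$. Frames of length one say that every $f_p$ is even up to a linear function. Frames of length two say that kinks are constant along lines: up to a linear function, $(f_p)_{\pm\theta}$ does not change when $p$ moves in the direction $\theta$. Frames starting in $\{s=0\}$ impose the same requirements at infinity. The estimate \eqref{eq:dist} applies in particular to every deep ReLU network $f$, with a constant independent of its depth and width.

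If $d=1$, then $\Delta$ vanishes identically. In that case $\cZ_k$ consists of the $f$ such that $f^{(k)}$ has a representative with finite one-sided limits everywhere on $\R\cup\{\pm\infty\}$. By \eqref{eq:norms} we also obtain the following statement. Its polynomial condition is void for $d=1$, and the case $d=k=1$ is the theorem of \cite{HIIS21}.

\begin{corollary}\label{cor:Y}
Let $k\ge1$. The closure of $\cX_k$ in the norm $\|\cdot\|_{\cY_k}$ consists of the $f\in{\rm C}(\R^d)$ such that $f^\infty(\theta):=\lim_{r\to\infty}r^{-k}f(r\theta)$ exists uniformly on the unit sphere and $f^\infty(\theta)+(-1)^kf^\infty(-\theta)$ is the restriction of a homogeneous polynomial of degree $k$, possibly zero.
\end{corollary}

The proof also settles the local problem. For an open set $S\subset\R^n\setminus\{0\}$ with $S=-S$, call a frame an \emph{$S$-frame} if its first vector lies in $S$. Define $\Delta_S$ by restricting \eqref{eq:Delta} to $S$-frames, with $\Delta_\emptyset:=0$.

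\begin{theorem}\label{thm:local}
Let $\Omega\subset\R^d$ be open. A function $f\in W^{k,\infty}_{\rm loc}(\Omega)$ lies in the closure of $\cX_k$ in $W^{k,\infty}_{\rm loc}(\Omega)$ if and only if, for every $\eta\in C^\infty_{\rm c}(\Omega)$, the function $A(\eta f)$ is regulated and $\Delta_{S(\eta)}(\eta f)=0$. Here
\[
S(\eta):=\{\lambda(p,1)\,:\,\lambda\ne0,\ \eta=1\text{ near }p\}.
\]
\end{theorem}

We end the introduction by comparing these statements with earlier work. Uniform approximation of function values on $\R^d$ was studied by Ito \cite{Ito92} and van Nuland \cite{vN24}, and weighted approximation in \cite{MP16,CST23}. Derivatives are approximated in \cite{HSW90} and, in weighted norms on unbounded domains, by Neufeld and Schmocker \cite{NS24}. Their results on $k$-th derivatives assume a $C^k$ activation, which excludes ${\rm ReLU}^k$. Siegel \cite{Siegel23} proved rates for the uniform approximation of a function and its derivatives by ${\rm ReLU}^k$ networks on a ball, when the function is an integral of neurons against a finite measure. For $k=1$, E and Wojtowytsch \cite{EW22} showed that the singularities of such integrals lie on countably many affine subspaces. Dereich and Kassing \cite{DK22} and Lindsey \cite{Lindsey26} describe finite networks through the jumps of the gradient across hyperplanes, and \cite{Lindsey26} proves that scalar networks of fixed width form a closed set for $\|\cdot\|_{\cY_1}$. To our knowledge, the closure in the Lipschitz norm has not been determined before for any $d\ge2$, either globally or locally.

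Several of our tools are borrowed. The passage to homogeneous functions of $d+1$ variables is used in \cite{Bach17,MP16}, and the role of parity is familiar from \cite{Bach17,OWSS20}. For $k=1$, iterated blow-ups correspond to Nesterov's lexicographic derivatives \cite{Nesterov05}. The approximation in Lemma \ref{lem:atom} is essentially known: it combines the classical inversion of cosine-type transforms with a discretization (compare \cite{Bach17,Siegel23,vN24}). We include a short proof of it. The main work is the removal of the singularities of $Af$, one dimension at a time, with errors that do not depend on the number of singularities removed.

\section{Proof of the main theorem}

Throughout, $C,C_0,C_1$ depend only on $d$ and $k$, and $\overline{\cX_k}$ is the closure in $\cL_k$. A function is \emph{$V$-invariant} if it is invariant under translations by the subspace $V$. We write
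\[
\rho(t):=t^k\sgn t,\qquad V_\infty:=\R^d\times\{0\}.
\]
The functions ${\rm ReLU}^k(t)$ and ${\rm ReLU}^k(-t)$ have the same span as $t^k$ and $\rho(t)$. Hence $\cX_k$ is spanned by the polynomials $q$ of degree at most $k$ and the functions $\rho(a\cdot x+b)$ with $a\neq0$. For these,
\begin{equation}\label{eq:neuron}
Aq=\sgn(s)D^kq,\qquad A[\rho(a\cdot x+b)]=k!\,a^{\otimes k}\sgn(a\cdot x+bs).
\end{equation}
Since $\cX_k$ contains the polynomials of degree less than $k$, the distance to $\cX_k$ can be computed with the seminorm $\|D^kf\|_\infty=\|Af\|_\infty$.

\begin{definition}
The \emph{local oscillation} of a bounded measurable function $G$ at a point $z$ is
\[
\osc(G;z):=\lim_{r\downarrow0}\osc\bigl(G|_{B(z,r)}\bigr).
\]
\end{definition}

The Lebesgue number lemma gives the following fact.
\begin{itemize}
\item[(M)] If $\osc(G;z)<\omega$ at every point of a compact set $K$, then there is $r>0$ with $\osc(G|_{B(z,r)})<\omega$ for all $z\in K$. Consequently, for almost every $z\in K$, every average of $G$ against a probability density on $B(z,r)$ is within $\omega$ of $G(z)$.
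\end{itemize}

\begin{lemma}\label{lem:A}
A bounded symmetric $k$-tensor field $\Gamma$ on $\R^d$ equals $D^kg$ for some $g\in\cL_k$ if and only if the distribution $D\Gamma$ is a symmetric $(k+1)$-tensor. The range of $A$ consists of the bounded fields $G$ on $\R^n$, with values in the symmetric $k$-tensors on $\R^d$, such that $D_xG$ is symmetric and $G(\lambda z)=\sgn(\lambda)G(z)$ for all $\lambda\ne0$.
\end{lemma}

\begin{proof}
The first statement follows by applying the Poincar\'e lemma $k$ times, with potentials vanishing at the origin. The homogeneity condition means that $G(x,s)=\sgn(s)\Gamma(x/s)$ for a bounded field $\Gamma$. No derivative in $s$ is taken, so by Fubini's theorem $D_xG$ is symmetric exactly when $D\Gamma$ is.
\end{proof}

\begin{lemma}\label{lem:blow}
Let $G$ be regulated.
\begin{enumerate}
\item[(a)] For a frame $E$ with span $V$, the blow-up $G_E$ exists, is regulated and is $V$-invariant. It is unchanged if we add to a vector of $E$ a linear combination of the preceding ones. The linear map $G\mapsto G_E$ increases neither $\|\cdot\|_\infty$ nor $\osc$. If $G$ is odd, then $G_{-E}(z)=-G_E(-z)$.
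\item[(b)] $\osc(G;v)=\osc G_v$ for every $v\ne0$.
\item[(c)] For every frame $(v,w)$, we have $G_{v+\varepsilon w}\to G_{(v,w)}$ in $L^\infty$ as $\varepsilon\downarrow0$.
\item[(d)] For every $\delta>0$ there is a finite family $\mathcal F$ of subspaces such that each frame $E$ with $\Span E\notin\mathcal F$ extends to a frame $(E,w)$ with $\osc G_E\le\osc G_{(E,w)}+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $G$ be the step function \eqref{eq:step}, and let $E=(v_1,\dots,v_j)$. The limits defining $G_E$ exist almost everywhere. They keep $\sgn(\alpha_i\cdot z)$ if $\alpha_i\perp V$, and otherwise replace it by the sign of the first nonzero number among $\alpha_i\cdot v_1,\dots,\alpha_i\cdot v_j$. This gives (a), and it gives (c) with equality for small $\varepsilon$. On a small ball about $v$ we have $G=G_v$. The function $G_v$ takes all its essential values on this ball, because $G_v(z)=G_v(v+\varepsilon z)$. This gives (b). Translations are isometries of $L^\infty$, so the existence of the limits in $L^1_{\rm loc}$ and (a)--(c) pass to $L^\infty$-limits of step functions.

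For (d), take a step function $G'$ of the form \eqref{eq:step} with $\|G-G'\|_\infty\le\delta/4$. Let $\mathcal F$ consist of all intersections of the hyperplanes $\alpha_i^\perp$, including the empty intersection $\R^n$. If $V=\Span E\notin\mathcal F$, then the intersection of those $\alpha_i^\perp$ that contain $V$ has an element $w\notin V$. We have $G'_{(E,w)}=G'_E$, and so $\|G_{(E,w)}-G_E\|_\infty\le\delta/2$.
\end{proof}

It follows that $\Delta_S$ is a seminorm with
\begin{equation}\label{eq:four}
\Delta_S(f)\le\Delta(f)\le4\|D^kf\|_\infty.
\end{equation}
The blow-up of $\sgn(\alpha\cdot z)$ along $E$ is the function itself if $\alpha\perp\Span E$, and is constant otherwise. By \eqref{eq:neuron} and \eqref{eq:four}, we conclude that
\begin{equation}\label{eq:easy}
\overline{\cX_k}\subset\cZ_k,\qquad\Delta_S(f-u)=\Delta_S(f)\quad(u\in\overline{\cX_k}).
\end{equation}

The next lemma shows that points and lines control subspaces of all dimensions.

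\begin{lemma}\label{lem:long}
If $G=Af$ is regulated, then $\osc(G_E-G_{E'})\le5^n\Delta_S(f)$ for all $S$-frames $E,E'$ with the same span, of any length.
\end{lemma}

\begin{proof}
Let $\tau_j$ be the supremum of the left-hand side over such frames of length $j$. Then $\tau_1,\tau_2\le\Delta_S(f)$, and it suffices to show that
\begin{equation}\label{eq:tau}
\tau_{j+1}\le4\tau_j+\Delta_S(f)\qquad(2\le j<n).
\end{equation}
Let $E=(v,w,F)$ and $E'=(v',w',F')$ be $S$-frames of length $j+1$ with span $V$.

Suppose that $v=v'$ and that $v,w,w'$ are independent. Choose a complement $W$ of $\Span(v,w)$ in $V$ that contains $w'-w$. It is also a complement of $\Span(v,w')$. By Lemma \ref{lem:blow}(a), we may assume that $F$ and $F'$ are bases of $W$. For small $\varepsilon>0$, the tuples $(v+\varepsilon w,F)$ and $(v+\varepsilon w',F')$ are then $S$-frames of length $j$ with the same span. Letting $\varepsilon\downarrow0$ and using Lemma \ref{lem:blow}(a) and (c), we get $\osc(G_E-G_{E'})\le\tau_j$.

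If $v=v'$ and $v,w,w'$ are dependent, we compare both frames with a basis $(v,w'',F'')$ of $V$ in which $w''\notin\Span(v,w)$. Hence the bound $2\tau_j$ holds whenever $v=v'$.

Now let $v,v'$ be arbitrary. If they are independent, complete them to a basis $(v,v',F'')$ of $V$. The blow-ups along $(v,v',F'')$ and $(v',v,F'')$ differ by a function of oscillation at most $\tau_2$. If they are dependent, the blow-ups along $(v,w,F)$ and $(v',w,F)$ differ by a function of oscillation at most $\tau_1$. In both cases the triangle inequality gives \eqref{eq:tau}.
\end{proof}

We now introduce the functions that will be subtracted from $f$.

\begin{definition}
Let $V\ne V_\infty$ be a proper subspace of $\R^n$. A \emph{$V$-atom} is a function $u=H(\cdot,1)$, where $H:\R^n\to\R$ is $V$-invariant, is smooth on $\R^n\setminus V$, and satisfies
\begin{equation}\label{eq:hom}
H(\lambda z)=\rho(\lambda)H(z)\qquad(\lambda\ne0).
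\end{equation}
A \emph{$V_\infty$-atom} is a polynomial of degree at most $k$.
\end{definition}

For example, suppose that $u\in C^\infty(\R^d)$ agrees outside a compact set with a function $h$ satisfying $h(\lambda x)=\rho(\lambda)h(x)$ for $\lambda\neq0$. Then $u$ is a $\{0\}$-atom, since $\rho(s)u(x/s)=h(x)$ near each nonzero point of $V_\infty$. This includes every $u\in C^\infty_{\rm c}(\R^d)$.

\begin{lemma}\label{lem:atom}
Every $V$-atom $u$ belongs to $\overline{\cX_k}$. Moreover, $(Au)_E=Au$ if $\Span E\subset V$, and $(Au)_E$ is constant otherwise.
\end{lemma}

\begin{proof}
The case $V=V_\infty$ follows from \eqref{eq:neuron}. In the other cases, homogeneity shows that $D^kH$ is bounded and that the lower derivatives extend continuously by zero to $V$. Hence $u\in\cL_k$, and $H(x,s)=\rho(s)u(x/s)$ gives $Au=D_x^kH$. This function is $V$-invariant and continuous off $V$. Its blow-up at $v\in V$ is therefore itself, and its blow-up at $v\notin V$ is constant. This proves the second statement.

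Let $U=V^\perp$, let $\Sigma$ be the unit sphere of $U$, and let $h=H|_U$. For the first statement it suffices to approximate $h$ in the seminorm $\|D^k\cdot\|_{L^\infty(U)}$ by linear combinations of the functions $\rho(\theta\cdot z)$, $\theta\in\Sigma$.

Suppose first that
\begin{equation}\label{eq:cosine}
h(z)=\int_\Sigma\rho(\theta\cdot z)\varphi(\theta)\,d\theta,\qquad\varphi\in{\rm C}(\Sigma).
\end{equation}
Partition $\Sigma$ into finitely many nonempty Borel sets $Q_i$ of diameter at most $\varepsilon$. Choose $\theta_i\in Q_i$ and put $h_\varepsilon(z)=\sum_i\rho(\theta_i\cdot z)\int_{Q_i}\varphi$. If $z\in\Sigma$, $\theta\in Q_i$ and $|\theta\cdot z|>\varepsilon$, then $\sgn(\theta\cdot z)=\sgn(\theta_i\cdot z)$. Thus, for almost every $z\in\Sigma$,
\[
|D^k(h-h_\varepsilon)(z)|\le k!\,\|\varphi\|_\infty\bigl(k\varepsilon|\Sigma|+2\,|\{\theta\in\Sigma:|\theta\cdot z|\le\varepsilon\}|\bigr).
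\]
The right-hand side is independent of $z$ and tends to $0$ with $\varepsilon$.

Next, let $\gamma$ and $\gamma_1$ be the standard Gaussian densities on $U$ and $\R$. For $z\in\Sigma$ and $y\in U$,
\[
\int_U\rho(\alpha\cdot z)\gamma(\alpha-y)\,d\alpha=(\rho*\gamma_1)(y\cdot z).
\]
Apply $\partial_y^\beta$ at $y=0$, where $|\beta|=k+1+2l$ and $l\ge0$. Since $\rho^{(k+1)}$ is $2\,k!$ times the Dirac mass at $0$, we get
\[
\int_U\rho(\alpha\cdot z)\,(-\partial)^\beta\gamma(\alpha)\,d\alpha=2\,k!\,\gamma_1^{(2l)}(0)\,z^\beta,\qquad\gamma_1^{(2l)}(0)\ne0.
\]
In polar coordinates, the left-hand side has the form \eqref{eq:cosine}. On $\Sigma$ we may multiply monomials by powers of $|z|^2$. Hence every polynomial of parity $(-1)^{k+1}$ agrees on $\Sigma$ with a function \eqref{eq:cosine}. A general $h|_\Sigma$ is smooth and has this parity, so it is a $C^k(\Sigma)$-limit of such polynomials by the Weierstrass theorem. Finally, convergence in $C^k(\Sigma)$ implies uniform convergence of the $k$-th derivatives of the $k$-homogeneous extensions.
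\end{proof}

\begin{lemma}\label{lem:smooth}
Let $V$ be a proper subspace of $\R^n$, let $g\in\cL_k$, and let $\omega>0$. Suppose that $Ag$ is $V$-invariant and that $\osc(Ag;z)<\omega$ for all $z\notin V$. Then there is a $V$-atom $u$ with $\|Ag-Au\|_\infty\le C_0\omega$.
\end{lemma}

\begin{proof}
If $V=V_\infty$, then $D^kg$ is constant and we take $u=g$. Let $V\ne V_\infty$.

\emph{Step 1: reduction.} Put $V_0=\{x:(x,0)\in V\}$, and let $P$ be the orthogonal projection of $\R^d$ onto $V_0^\perp\ne\{0\}$. The field $D^kg$ is $V_0$-invariant. If $k=0$, this says that $g$ is a function of $Px$.

If $k\ge1$, it says that $\partial_yg$ is a polynomial of degree less than $k$ for each $y\in V_0$. Integrating from $Px$ to $x$, we see that $q:=g-g\circ P$ is a polynomial of degree at most $k$, vanishing on $V_0^\perp$. In orthonormal coordinates adapted to $V_0$, the tensor $Aq$ consists of the components of $Ag$ with at least one index in $V_0$, and $A(g\circ P)$ consists of the others. So $g\circ P$ satisfies the hypotheses of the lemma. The local oscillation of $Aq=\sgn(s)D^kq$ at a point of $V_\infty\setminus V$ gives $2|D^kq|<\omega$. We may therefore replace $g$ by $g\circ P$.

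We now work on $V_0^\perp$ in place of $\R^d$, and with $V\cap(V_0^\perp\times\R)$ in place of $V$. An atom in this setting becomes a $V$-atom on composition with $P$. Thus we may assume that $V_0=\{0\}$. Then either $V=\R(p,1)$ for some $p\in\R^d$, or $V=\{0\}$.

\emph{Step 2: the case $V=\R(p,1)$.} Replacing $g$ by $g(\cdot+p)$ composes $Ag$ with the linear automorphism $(x,s)\mapsto(x+sp,s)$. So we may assume that $p=0$. Then $Ag$ is independent of $s$, and $\Gamma=D^kg$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda x)=\sgn(\lambda)\Gamma(x)\quad(\lambda\ne0),\qquad\osc(\Gamma;x)<\omega\quad(x\ne0).
\end{equation}
After subtracting its Taylor polynomial of degree $k-1$ at $0$, we have $g(\lambda x)=\rho(\lambda)g(x)$. Indeed, both sides have the same $k$-th derivative, and their lower derivatives vanish at $0$.

Let $\psi$ be a smooth probability density on the $d\times d$ matrices, supported in $\{\|M-I\|<\varepsilon\}$, and set
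\[
h(x):=\int g(Mx)\psi(M)\,dM\quad(x\ne0),\qquad h(0):=0.
\]
Then $h(\lambda x)=\rho(\lambda)h(x)$. For fixed $x\ne0$,
\[
h(Nx)=|\det N|^{-d}\int g(Mx)\psi(MN^{-1})\,dM
\]
is smooth in the invertible matrix $N$, and $N\mapsto Nx$ is a submersion. So $h$ is smooth off the origin. Also,
\[
D^kh(x)=\int\Gamma(Mx)\psi(M)\,dM+O(\varepsilon\|\Gamma\|_\infty).
\]
The last integral is an average of $\Gamma$ against a probability density on $B(x,\varepsilon|x|)$. By (M) on $\{1\le|x|\le2\}$ and homogeneity, for small $\varepsilon$ we have
\begin{equation}\label{eq:h}
\|\Gamma-D^kh\|_\infty\le2\omega.
\end{equation}
The function $h$ is a $V$-atom, with $H(x,s)=h(x)$.

\emph{Step 3: the case $V=\{0\}$.} By (M), there is $r\in(0,1)$ such that $Ag$ has oscillation less than $\omega$ on every ball $B((\theta,0),2r)$ with $|\theta|=1$. Let $K_\theta$ be the closed convex hull of its essential range on this ball. The diameter of $K_\theta$ is less than $\omega$. Since $\pm D^kg(\pm x)=Ag(x/|x|,\pm1/|x|)$, we have
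\begin{equation}\label{eq:K}
D^kg(x)\in K_\theta\quad\text{and}\quad-D^kg(-x)\in K_\theta
\end{equation}
for almost every $x$ with $|x|>1/r$ and $\bigl|x/|x|-\theta\bigr|<r$.

Let $\Gamma$ be a weak-$*$ limit in $L^\infty$, along a sequence $T\to\infty$, of the fields
\[
\frac1{2T}\int_0^T\bigl(D^kg(e^tx)-D^kg(-e^tx)\bigr)\,dt.
\]
These fields are odd, and a fixed positive dilation changes them by $O(1/T)$. Hence $\Gamma(\lambda x)=\sgn(\lambda)\Gamma(x)$. By Lemma \ref{lem:A}, $\Gamma$ is the $k$-th derivative of an element of $\cL_k$. By \eqref{eq:K}, it takes values in $K_\theta$ almost everywhere on the cone $\{|x/|x|-\theta|<r\}$. Thus $\Gamma$ satisfies \eqref{eq:Gamma}, and $|D^kg-\Gamma|\le\omega$ almost everywhere on $\{|x|>1/r\}$.

Step 2 provides a function $h$ satisfying \eqref{eq:h}. Choose $h_1\in C^\infty(\R^d)$ equal to $h$ for $|x|\ge1$, and put $g_1=g-h_1$. Then $|D^kg_1|\le3\omega$ almost everywhere on $\{|x|>1/r\}$. Integration along rays gives
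\[
|D^jg_1(x)|\le4\omega|x|^{k-j}\qquad(0\le j<k)
\]
for all sufficiently large $|x|$. Fix a smooth cutoff $\chi$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$, and put $\chi_R=\chi(\cdot/R)$. For large $R$, the Leibniz rule gives
\[
\|D^k((1-\chi_R)g_1)\|_\infty\le C_1\omega.
\]
The field
\[
D^k(\chi_Rg_1)=D^kg-D^kh_1-D^k((1-\chi_R)g_1)
\]
has compact support, and its local oscillation is less than $(1+2C_1)\omega$ everywhere. By (M), a sufficiently fine mollification $h_2\in C^\infty_{\rm c}(\R^d)$ of $\chi_Rg_1$ satisfies $\|D^k(\chi_Rg_1-h_2)\|_\infty\le(1+2C_1)\omega$. Then $u=h_1+h_2$ is a $\{0\}$-atom, and $\|D^k(g-u)\|_\infty\le(1+3C_1)\omega$.
\end{proof}

The next lemma is the core of the argument. Atoms attached to different subspaces of the same dimension do not interact in the blow-ups along those subspaces, so their errors do not add up.

\begin{lemma}\label{lem:remove}
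Let $S\subset\R^n\setminus\{0\}$ be nonempty and open with $S=-S$, let $Af$ be regulated, and let $\delta>0$. There is $u\in\overline{\cX_k}$ such that
\[
\osc(A(f-u);v)<C\Delta_S(f)+\delta\qquad(v\in S).
\]
\end{lemma}

\begin{proof}
For $1\le j\le n$, put
\[
\omega_j(f):=\sup\{\osc(Af)_E\,:\,E\text{ is an $S$-frame of length }j\}.
\]
We claim that, if $1\le j<n$ and $\omega>\omega_{j+1}(f)+5^n\Delta_S(f)$, then
\begin{equation}\label{eq:claim}
\omega_j(f-u)\le(1+2C_0)\omega\quad\text{for some }u\in\overline{\cX_k}.
\end{equation}

Write $G=Af$. Take the family $\mathcal F$ of Lemma \ref{lem:blow}(d) for the tolerance $\omega-\omega_{j+1}(f)$. Let $V_1,\dots,V_N$ be the distinct members of $\mathcal F$ that are spanned by an $S$-frame of length $j$. Choose such a frame $E_i$ for each $V_i$, and set
\[
G_i:=\tfrac12\bigl(G_{E_i}+G_{-E_i}\bigr).
\]
By Lemma \ref{lem:blow}(a), $G_i$ is regulated, odd and $V_i$-invariant. Like every regulated function, it is invariant under positive dilations. The symmetry of $D_xG$ is preserved by translations and by $L^1_{\rm loc}$-limits, so $D_xG_i$ is symmetric. By Lemma \ref{lem:A}, $G_i=Ag_i$ for some $g_i\in\cL_k$.

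If $w\notin V_i$, then $(E_i,w)$ and $(-E_i,w)$ are $S$-frames of length $j+1$. By Lemma \ref{lem:blow}(b),
\[
\osc(G_i;w)=\osc(G_i)_w\le\omega_{j+1}(f)<\omega.
\]
Lemma \ref{lem:smooth} gives a $V_i$-atom $u_i$ with $\|G_i-Au_i\|_\infty\le C_0\omega$. Put $u=u_1+\dots+u_N$, which belongs to $\overline{\cX_k}$ by Lemma \ref{lem:atom}.

Let $E$ be any $S$-frame of length $j$, and let $V$ be its span. Since $\dim V=\dim V_i$, Lemma \ref{lem:atom} shows that $(Au_i)_E$ is constant unless $V=V_i$. If $V=V_i$ for some $i$, then Lemma \ref{lem:long} gives
\begin{align*}
\osc(G-Au)_E=\osc(G_E-Au_i)&\le\osc(G_E-G_i)+2C_0\omega\\
&\le5^n\Delta_S(f)+2C_0\omega\le(1+2C_0)\omega.
\end{align*}
Otherwise $V\notin\mathcal F$, and $\osc(G-Au)_E=\osc G_E\le\omega$ by the choice of $\mathcal F$. This proves \eqref{eq:claim}.

We have $\omega_n(f)=0$, because an $\R^n$-invariant function is constant. Apply \eqref{eq:claim} successively for $j=n-1,\dots,1$, each time to the remainder from the previous step and with $\omega$ close enough to its lower bound. By \eqref{eq:easy}, the image under $A$ of each remainder is regulated, and $\Delta_S$ does not change. We obtain $u\in\overline{\cX_k}$ with $\omega_1(f-u)<C\Delta_S(f)+\delta$. Lemma \ref{lem:blow}(b) finishes the proof.
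\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound in \eqref{eq:dist} and the inclusion $\overline{\cX_k}\subset\cZ_k$ follow from \eqref{eq:four} and \eqref{eq:easy}.

Let $Af$ be regulated and let $\delta>0$. Take $u$ from Lemma \ref{lem:remove} with $S=\R^n\setminus\{0\}$. Lemma \ref{lem:smooth}, applied to $g=f-u$ and $V=\{0\}$, gives an atom $u_0$ with
\[
\|D^k(f-u-u_0)\|_\infty\le C_0\bigl(C\Delta(f)+\delta\bigr).
\]
Since $u+u_0\in\overline{\cX_k}$ and $\delta$ is arbitrary, the upper bound in \eqref{eq:dist} follows. In particular, $\cZ_k\subset\overline{\cX_k}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Y}]
The class in the statement contains $\cX_k$. It is closed, because convergence in $\|\cdot\|_{\cY_k}$ preserves the existence of the uniform limit $f^\infty$, we have $\|f^\infty\|_\infty\le\|f\|_{\cY_k}$, and the polynomials in question form a finite-dimensional space.

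Let $f$ belong to this class. After subtracting a homogeneous polynomial of degree $k$, we may assume that $f^\infty$ has parity $(-1)^{k+1}$. Given $\varepsilon>0$, choose $h$, smooth off the origin, with $h(\lambda x)=\rho(\lambda)h(x)$ and $|h-f^\infty|<\varepsilon$ on the unit sphere. Then $|f-h|\le2\varepsilon|x|^k$ for large $|x|$. Using a cutoff, glue $h$ to a smooth uniform approximation of $f$ on a large ball. This gives a $\{0\}$-atom $u$ with $\|f-u\|_{\cY_k}\le2\varepsilon$. Since $u\in\overline{\cX_k}$, the result follows from \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Suppose that $u_i\in\cX_k$ and $u_i\to f$ in $W^{k,\infty}_{\rm loc}(\Omega)$, and let $\eta\in C^\infty_{\rm c}(\Omega)$. The field $D^k(\eta u_i)$ is the sum of $\eta D^ku_i$ and a continuous field with compact support. A continuous function with compact support is a uniform limit of functions that are constant on the cells of finite grids. Hence $A(\eta u_i)$ is regulated. It agrees with $Au_i$ on $S(\eta)$, so the two have the same blow-ups at points of $S(\eta)$, and $\Delta_{S(\eta)}(\eta u_i)=0$. Both properties pass to $\eta f$, since $\|D^k(\eta u_i-\eta f)\|_\infty\to0$.

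Conversely, suppose that $f$ satisfies the conditions. Let $K\subset\Omega$ be a nonempty compact set and let $\delta>0$. Choose $\eta\in C^\infty_{\rm c}(\Omega)$ equal to $1$ near $K$. Lemma \ref{lem:remove}, applied to $\eta f$ and $S(\eta)$, gives $u\in\overline{\cX_k}$ with
\[
\osc(D^k(f-u);p)<\delta\qquad(p\in K).
\]
Let $u_0\in C^\infty_{\rm c}(\R^d)$ be a sufficiently fine mollification of $\eta(f-u)$. Then $|D^j(f-u-u_0)|\le\delta$ almost everywhere on $K$ for $0\le j\le k$. This follows from (M) for $j=k$, and from continuity for $j<k$. By Lemma \ref{lem:atom}, $u+u_0\in\overline{\cX_k}$. Convergence in $\cL_k$ implies convergence in $W^{k,\infty}_{\rm loc}$, so the proof is complete.
\end{proof}

\begin{remark}
Let $k=1$ and $d\ge2$, and let $\eta\in C^\infty_{\rm c}(\R^d)$ equal $1$ near the origin. By Corollary \ref{cor:Y}, each of the Lipschitz functions
\[
\eta(x)|x|,\qquad\eta(x)\frac{x_1^3}{|x|^2},\qquad\eta(x)\sqrt{x_1^2+\dots+x_{d-1}^2}
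\]
is a limit of networks in the norm $\|\cdot\|_{\cY_1}$. The first is a limit in the Lipschitz norm as well, being the difference of the atoms $|x|$ and $(1-\eta(x))|x|$. The other two are not, even in $W^{1,\infty}_{\rm loc}(\R^d)$. The second has an odd, nonlinear tangent cone at the origin. All tangent cones of the third are even up to a linear function, but its kink is not constant along the $x_d$-axis.
\end{remark}

\end{document}
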